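# On the Exact Smoothness Threshold for Convergence of the Nonmonotone Spectral Projected Gradient Method on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue proved that the iterates of a monotone least-distance procedure converge on every solvable pseudoconvex problem with linear constraints. We study the nonmonotone counterpart, the spectral projected gradient method with memory $M$, for convex objectives whose gradient is Hölder continuous with exponent $\nu\in(0,1]$. We show that convergence of the iterates is guaranteed on solvable problems if and only if $\nu$ exceeds an explicit number $\nu_M$. Here $\nu_1=\nu_2=0$, $\nu_3=2/\sqrt3-1$, and $\nu_M$ increases to $1/3$. For every $M\ge3$, we construct a box-constrained problem with $\nu=\nu_M$ on which the accumulation points fill a segment. Without constraints, every $\nu>0$ suffices for every $M$.

**Key Words.** Nonlinear programming, linear constraints, convex functions, spectral projected gradient method, nonmonotone line search, Hölder continuity, convergence of iterates.

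## 1. Introduction

We are concerned with the problem

$$\text{(P)}\qquad \text{minimize } f(x),\quad \text{subject to } x\in R,$$

where $R\subset\mathbb R^n$ is nonempty, closed and convex, for example a polyhedron. The function $f$ is convex on $R$ and continuously differentiable near $R$. We write $R^*$ for the optimal set and $\Pi$ for the projection onto $R$.

In Ref. 1, Xue analyzed the least-distance procedure of Bazaraa and Goode (Ref. 2) without assuming boundedness. For pseudoconvex $f$, he showed that the values tend to the infimum and that the iterates converge whenever $R^*\ne\emptyset$. Similar theorems hold for steepest descent and gradient projection (Refs. 3–6). These results need only a continuous gradient. Their proofs bound the growth of the squared distance to a solution by the decrease of $f$, so they depend on monotonicity.

A widely used least-distance iteration is not monotone. It is the spectral projected gradient method of Birgin, Martínez and Raydan (SPG2 in Ref. 7), which combines the step of Barzilai and Borwein (Ref. 8) with the line search of Grippo, Lampariello and Lucidi (Ref. 9). Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$.

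**Algorithm.** Fix $x_0\in R$, an integer $M\ge1$, and numbers $0<c<1$, $0<\underline\lambda\le\bar\lambda$, $0<\beta_1\le\beta_2<1$. At iteration $k$, choose $\lambda_k\in[\underline\lambda,\bar\lambda]$ and set

$$d_k=\Pi(x_k-\lambda_kg_k)-x_k,\qquad \pi_k=-g_k^Td_k,\qquad F_k=\max\{f_j\mid j\ge0,\ k-M<j\le k\}.$$

If $d_k=0$, then $x_k\in R^*$ and we stop. Otherwise, start from $\alpha=1$ and multiply $\alpha$ by factors in $[\beta_1,\beta_2]$ until

$$f(x_k+\alpha d_k)\le F_k-c\,\alpha\,\pi_k. \tag{1}$$

Call the accepted value $\alpha_k$, and set $x_{k+1}=x_k+\alpha_kd_k$.

The *spectral rule* takes for $\lambda_{k+1}$ the point of $[\underline\lambda,\bar\lambda]$ nearest to $\|s_k\|^2/s_k^T(g_{k+1}-g_k)$, or $\bar\lambda$ if the denominator vanishes.

We ask whether Xue's conclusions hold for this algorithm. Ref. 7 treats stationarity of accumulation points. Wang, Liu and Yang (Ref. 10) removed boundedness hypotheses and obtained convergence of the iterates under additional conditions. When $\nabla f$ is Lipschitz, estimates of the kind introduced by Dai (Ref. 11) bound the steps by the decrease of $F_k$, and we regard this case as known. Recent theorems on convergence of the iterates of such nonmonotone methods use the Kurdyka–Łojasiewicz property (Refs. 12–13). Bolte and Pauwels (Ref. 14) gave convex examples with nonconvergent iterates for other methods, including steepest descent with exact line search. We know of no such example for the present algorithm.

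Our smoothness hypothesis is that, for some $L>0$ and $\nu\in(0,1]$,

$$\|g_{k+1}-g_k\|\le L\|s_k\|^\nu,\qquad\text{for all }k. \tag{H}$$

It holds if $\nabla f$ is $\nu$-Hölder on $\{x\in R\mid f(x)\le f(x_0)\}$. It also holds if $\nabla f$ is locally $\nu$-Hölder and the iterates are bounded. Put

$$\theta=\frac1{1+\nu},\qquad a_1=1,\quad a_2=2\theta,\quad a_{i+1}=\frac12+\theta a_i\quad(i\ge2). \tag{2}$$

Since $a_3-a_2=2(\theta-\frac12)^2$, the sequence $\{a_i\}$ is nondecreasing, and it is strictly increasing if $\nu<1$. Its limit is $(1+\nu)/(2\nu)$. For $M\ge2$, the number $a_M$ is strictly decreasing in $\nu$. Hence there is a number $\nu_M$ such that

$$a_M<2\iff\nu>\nu_M.$$

We have $\nu_1=\nu_2=0$. For $M\ge3$, solving (2) shows that $\nu_M$ is the unique root in $(0,1/3)$ of

$$(1-\nu)^2=(1-3\nu)(1+\nu)^{M-1}.$$

Thus $\nu_3\approx0.155$, $\nu_4\approx0.224$, $\nu_{10}\approx0.321$, and $\nu_M\uparrow1/3$.

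For convex $f$, we prove Xue's conclusions under (H) when $\nu>\nu_M$ (Theorem 2.1), and for every $\nu>0$ when $R=\mathbb R^n$ (Theorem 2.2). No boundedness, growth condition or Kurdyka–Łojasiewicz inequality is assumed. Theorem 3.1 shows that, for $M\ge3$, the iterates can fail to converge when $\nu\le\nu_M$, even with the spectral rule and with simple bounds as the only constraints.

**Remark 1.1.** Convexity is essential to our proofs. We make no claim for the pseudoconvex and quasiconvex functions covered by the monotone theory of Ref. 1.

## 2. Convergence Properties of the Algorithm

Throughout this section, $\{x_k\}$ is an infinite sequence generated by the algorithm, and (H) holds. The sequence $\{F_k\}$ is nonincreasing; let $F_\infty$ be its limit. Define the *deficit*

$$\delta_k=F_k-f_{k+1}\ge c\,\alpha_k\pi_k>0,\qquad \delta_{-1}=0.$$

The signs $\lesssim$ and $\gtrsim$ hide positive constants that are independent of the iteration indices and of the scales $h,r$ used below.

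The first lemma adapts Lemmas 2.1 and 2.2 of Ref. 1.

**Lemma 2.1.** For every $k$ and every $v\in R$,

$$\|s_k\|^2\le(\bar\lambda/c)\,\alpha_k\delta_k,\qquad \|s_k\|\sqrt{\pi_k}\le(\sqrt{\bar\lambda}/c)\,\delta_k, \tag{3}$$

$$f_{k+1}-f_k\le L\|s_k\|^{1+\nu}, \tag{4}$$

$$\|x_{k+1}-v\|^2\le\|x_k-v\|^2-2\alpha_k\lambda_k[f_k-f(v)]+(2\bar\lambda/c)\,\delta_k. \tag{5}$$

Suppose further that $w\in R$ and $\Gamma,\tau>0$ satisfy $f(w)\le f_k-\Gamma$ and $x_k+(w-x_k)/\tau\in R$. Then

$$\pi_k\ge\min\Big\{\frac{\Gamma}{2\tau},\ \frac{\underline\lambda\,\Gamma^2}{4\|w-x_k\|^2}\Big\}. \tag{6}$$

**Proof.** The projection inequality $(d_k+\lambda_kg_k)^T(v-x_k-d_k)\ge0$ reads

$$\lambda_kg_k^T(x_k-v)\le d_k^T(v-x_k)-\|d_k\|^2+\lambda_k\pi_k. \tag{7}$$

Taking $v=x_k$ gives $\|d_k\|^2\le\lambda_k\pi_k$, and (3) follows. Convexity gives $f_{k+1}-f_k\le g_{k+1}^Ts_k\le(g_{k+1}-g_k)^Ts_k$, which proves (4). To obtain (5), expand $\|x_k+\alpha_kd_k-v\|^2$ and use (7) and convexity. Finally, (7) with $v=x_k+(w-x_k)/\tau$ yields

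$$\Gamma/\tau\le\sqrt{\pi_k/\lambda_k}\,\|w-x_k\|/\tau+\pi_k.$$

One of the two terms on the right is at least $\Gamma/(2\tau)$, which proves (6). □

For a given $k$, put $b_i=F_k-f_{k+i}$ for $1\le i\le M$. Then

$$b_1=\delta_k,\qquad b_{i+1}\ge\delta_{k+i},\qquad b_i-b_{i+1}\le L\|s_{k+i}\|^{1+\nu},\qquad F_k-F_{k+M}=\min_ib_i. \tag{8}$$

Suppose that $F_\infty>-\infty$. Then $\min_ib_i\to0$ as $k\to\infty$. By (3) and (8),

$$b_i\le b_{i+1}+L(\bar\lambda b_{i+1}/c)^{(1+\nu)/2}.$$

Working backward from the minimizing index, as in Ref. 9, we obtain $\delta_k\to0$ and $f_k\to F_\infty$.

In this case, call $v\in R$ a *test point* if $v\in R^*$ or $f(v)<F_\infty$. Given a test point, put $h_k=F_k-f(v)$. This sequence is positive and nonincreasing, and there is a constant $B\ge1$ such that

$$\delta_k\le Bh_k,\qquad\text{for all }k. \tag{9}$$

Indeed, $B=1$ works if $v\in R^*$; otherwise $\delta_k\to0$ while $\lim h_k>0$. We divide the indices into the intervals

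$$I_m=\{k\mid 2^{-m-1}h_0<h_k\le2^{-m}h_0\},\qquad m\ge0.$$

Telescoping gives

$$\sum_{k\in I_m}(F_k-F_{k+M})\le M2^{-m}h_0. \tag{10}$$

**Lemma 2.2.** Suppose that, for every test point $v$, there is a summable sequence $\rho_k\ge0$ such that

$$\|x_{k+1}-v\|^2\le\|x_k-v\|^2-\underline\lambda\,\alpha_kh_k+\rho_k. \tag{11}$$

Then:

(i) $f(x_k)\to\inf\{f(x)\mid x\in R\}$;

(ii) if $R^*\ne\emptyset$, then $\{x_k\}$ converges to a point of $R^*$;

(iii) if $R^*=\emptyset$, then $\|x_k\|\to\infty$.

**Proof.** If (i) fails, there is a test point with $f(v)<F_\infty$. By (11), $\{x_k\}$ is bounded and $\alpha_k\to0$. The directions are bounded too, since $\|d_k\|\le\bar\lambda\|g_k\|$. By (6) with $w=v$ and $\tau=1$, we have $\liminf\pi_k>0$. For large $k$, some $\alpha_k'\le\alpha_k/\beta_1$ was rejected in (1), so convexity gives

$$[\nabla f(x_k+\alpha'_kd_k)-g_k]^Td_k>(1-c)\pi_k.$$

The left side tends to zero, a contradiction. This proves (i). Every accumulation point is therefore optimal, which proves (iii).

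If $R^*\neq\emptyset$, then (11) shows that $\{x_k\}$ has an accumulation point $\bar x$. Applying (11) with $v=\bar x$, we see that $\|x_k-\bar x\|$ converges. Its limit must be zero. □

We now show that a deficit forces a decrease of $F_k$, provided that the next few values of $\alpha_j$ are small enough and those of $\pi_j$ are large enough.

**Lemma 2.3.** Given $A,H\ge1$, there is $\kappa>0$ with the following property. Let $0<h\le H$, $0<r\le1$ and $\delta_k>rh/2$. Suppose that every $j$ with $k<j<k+M$ satisfies

$$\alpha_j\le Ar^\theta, \tag{12a}$$

$$f_j\ge F_k-rh/4\ \Longrightarrow\ \pi_j\ge r^{2-2\theta}h/A. \tag{12b}$$

Then $F_k-F_{k+M}\ge\kappa\,r\,h^{a_M}$.

**Proof.** Since $h\le H$, we have $h^{a_i}\gtrsim h^{a_{i+1}}$. By (8), it is therefore enough to show that $b_i\gtrsim rh^{a_i}$ for $1\le i\le M$. This holds for $i=1$. Assume it for some $i<M$, and put $j=k+i$.

If $b_{i+1}\ge b_i/2$, the induction step is immediate. Otherwise, (8) gives $\|s_j\|\gtrsim b_i^\theta$, and there are two cases. If $b_i>rh/4$, then (3) and (12a) give

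$$b_{i+1}\gtrsim\|s_j\|^2/\alpha_j\gtrsim r^\theta h^{2\theta}\ge rh^{a_2}\gtrsim rh^{a_{i+1}}.$$

If $b_i\le rh/4$, then $i\ge2$, and (3) and (12b) give

$$b_{i+1}\gtrsim\|s_j\|\sqrt{\pi_j}\gtrsim(rh^{a_i})^\theta\,r^{1-\theta}h^{1/2}=rh^{a_{i+1}}.\qquad\square$$

The next lemma is the main estimate. For large deficits, we verify (12b) by comparing $x_j$ with an earlier iterate. For small deficits, we compare it with a later one. The advantage is that a displacement produced by short steps can be extrapolated a long way without leaving $R$.

**Lemma 2.4.** Given $H\ge1$ and $\varepsilon\in(0,1)$, there is $C>0$ with the following property. Let $I$ be a finite interval of indices, let $0<h\le H$, and suppose that $\delta_k\le h$ for all $k\ge\min I$. Then

$$\sum_{k\in I}\delta_k\le h+Ch^{1-a_M}\sum_{k\in I}(F_k-F_{k+M})+\varepsilon h\sum_{k\in I}\alpha_k. \tag{13}$$

**Proof.** For $r\in\{1,\frac12,\frac14,\dots\}$, say that $k\in I$ has class $r$ if $rh/2<\delta_k\le rh$. Choose $r_0>0$ so small that

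$$M\sum_{r\le r_0}r^{1-\theta}\le\varepsilon/2.$$

Call an index $k$ of class $r$ *regular* in either of the following cases:

(a) $r>r_0$;

(b) $r\le r_0$, at least $M$ later indices of $I$ have class $r$, and the $M$th of them, say $l$, satisfies

$$\sum_{i=k+1}^{l}(\alpha_i+\delta_i/h)\le r^\theta. \tag{14}$$

We claim that regular indices satisfy (12), with $A$ independent of $k,r,h$ and $I$. Condition (12a) is clear in both cases. To check (12b), let $k<j<k+M$ and $f_j\ge F_k-rh/4$.

In case (a), take $w=x_{k+1}$. Then $f(w)\le f_j-rh/4$, and $\|w-x_j\|\lesssim\sqrt h$ by (3). Inequality (6) with $\tau=1$ gives $\pi_j\gtrsim r_0^2h$.

In case (b), take $w=x_{l+1}$. We have $l>j$ and

$$f(w)=F_l-\delta_l\le F_k-rh/2\le f_j-rh/4.$$

Each step has the form $x_{i+1}=(1-\alpha_i)x_i+\alpha_i(x_i+d_i)$, with $x_i+d_i\in R$. Hence $w=(1-\tau')x_j+\tau'y$ for some $y\in R$, where

$$\tau'=1-\prod_{i=j}^l(1-\alpha_i)\le r^\theta.$$

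It follows that $x_j+(w-x_j)/r^\theta\in R$. Also, (3) and (14) give

$$\|w-x_j\|\lesssim\sum_{i=j}^l\sqrt{\alpha_i\delta_i}\le r^\theta\sqrt h.$$

Inequality (6) with $\tau=r^\theta$ now yields

$$\pi_j\gtrsim\min\{r^{1-\theta}h,\ r^{2-2\theta}h\}=r^{2-2\theta}h.$$

This proves the claim. By Lemma 2.3, every regular index satisfies

$$\delta_k\le rh\le\kappa^{-1}h^{1-a_M}(F_k-F_{k+M}). \tag{15}$$

Put $Q=\sum_{i\in I}(\alpha_i+\delta_i/h)$. Within one class $r\le r_0$, the intervals $(k,l]$ cover each index at most $M$ times. Thus at most $M+Mr^{-\theta}Q$ indices of that class are irregular. The deficits of all irregular indices therefore sum to at most

$$\sum_{r\le r_0}rh\,(M+Mr^{-\theta}Q)\le\frac\varepsilon2\Big(h+h\sum_{i\in I}\alpha_i+\sum_{i\in I}\delta_i\Big).$$

Add (15) over the regular indices and absorb the last sum into the left side. This gives (13). □

**Theorem 2.1.** Suppose that $f$ is convex and that (H) holds with $\nu>\nu_M$. Then:

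(i) $f(x_k)\to\inf\{f(x)\mid x\in R\}$;

(ii) if $R^*\ne\emptyset$, then $\sum_k\delta_k<\infty$ and the whole sequence $\{x_k\}$ converges to a point of $R^*$;

(iii) if $R^*=\emptyset$, then $\|x_k\|\to\infty$.

**Proof.** Let $v$ be a test point and $N$ an index. By (9), Lemma 2.4 applies to each nonempty $I_m\cap[0,N]$ with $h=B2^{-m}h_0$. On $I_m$, we have $h\le2Bh_k$. Sum (13) over $m$ and use (10). Because $a_M<2$, the series $\sum_m2^{-m(2-a_M)}$ converges, and we obtain

$$\sum_{k\le N}\delta_k\le C_\varepsilon+2B\varepsilon\sum_{k\le N}\alpha_kh_k, \tag{16}$$

where $C_\varepsilon$ is independent of $N$.

Since $f_k-f(v)\ge h_k-\delta_{k-1}$, inequality (5) gives

$$\|x_{k+1}-v\|^2\le\|x_k-v\|^2-2\underline\lambda\,\alpha_kh_k+2\bar\lambda(\delta_{k-1}+\delta_k/c). \tag{17}$$

Summing, we get

$$\underline\lambda\sum_{k\le N}\alpha_kh_k\le\tfrac12\|x_0-v\|^2+(2\bar\lambda/c)\sum_{k\le N}\delta_k.$$

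Insert this in (16) with $\varepsilon=c\underline\lambda/(8B\bar\lambda)$. It follows that $\sum_k\delta_k<\infty$. Thus (17) implies (11), and Lemma 2.2 applies. □

Without constraints, the exponent $a_M$ can be replaced by $a_2=2\theta$, whatever the memory.

**Lemma 2.5.** If $R=\mathbb R^n$ and $F_\infty>-\infty$, then $F_k-F_{k+M}\gtrsim\delta_k^{2\theta}$.

**Proof.** Write $\gamma_i=\|g_{k+i}\|$ and $\sigma_i=\|s_{k+i}\|$. Then

$$b_{i+1}\ge c\,\gamma_i\sigma_i,\qquad \sigma_i\le\bar\lambda\gamma_i.$$

Let $b_m=\min_ib_i$. Call an index $p<m$ a *jump* if $b_p>2\max_{p<i\le m}b_i$. As $i$ moves backward across an index that is not a jump, $\max_{i\le j\le m}b_j$ at most doubles. If there are no jumps, then $b_m\gtrsim b_1\gtrsim b_1^{2\theta}$, since $\{\delta_k\}$ is bounded.

Let $p$ be a jump. By (8), $\sigma_p\gtrsim b_p^\theta$. For $p<i\le m$, put $D_i=\sigma_p+\dots+\sigma_{i-1}$. Convexity gives

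$$\gamma_iD_i\ge b_p-b_i\ge b_p/2.$$

For $i<m$, it follows that $\sigma_i\le b_{i+1}/(c\gamma_i)\le D_i/c$. Hence $D_i\lesssim\sigma_p$, and so $\gamma_i\gtrsim b_p/\sigma_p$ for $p<i\le m$.

Let $p'$ be the next jump after $p$, or let $p'=m$ if there is none. Then

$$b_{p'}\gtrsim b_{p+1}\ge c\,\gamma_p\sigma_p,\qquad\text{and therefore}\qquad\gamma_{p'}b_{p'}\gtrsim\gamma_pb_p.$$

Now let $p$ be the first jump and $l$ the last. Since $b_l\le b_p$ and $b_1\lesssim b_p$, we obtain

$$b_m\gtrsim\gamma_l\sigma_l\gtrsim(\gamma_lb_l)\,b_l^{\theta-1}\gtrsim\gamma_pb_p^\theta\gtrsim\sigma_pb_p^\theta\gtrsim b_1^{2\theta}.\qquad\square$$

**Theorem 2.2.** Suppose that $R=\mathbb R^n$, that $f$ is convex, and that (H) holds with some $\nu\in(0,1]$. Then assertions (i)–(iii) of Lemma 2.2 hold for every $M$.

**Proof.** Let $v$ be a test point, and put $t_k=\alpha_k\lambda_k$. Now $s_k=-t_kg_k$, so

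$$\|x_{k+1}-v\|^2\le\|x_k-v\|^2-2t_k[f_k-f(v)]+t_k\delta_k/c.$$

Let $\hat\delta_k=\delta_k$ if $\delta_k>ch_k/4$, and $\hat\delta_k=0$ otherwise; also let $\hat\delta_{-1}=0$. Then

$$\delta_k\le ch_k/4+\hat\delta_k,\qquad f_k-f(v)\ge\tfrac34h_k-\hat\delta_{k-1}.$$

Hence (11) holds with $\rho_k=\bar\lambda(2\hat\delta_{k-1}+\hat\delta_k/c)$. By Lemma 2.5,

$$\hat\delta_k\lesssim h_k^{1-2\theta}(F_k-F_{k+M}).$$

This is summable by (10), because $\theta<1$. Lemma 2.2 applies. □

## 3. Sharpness of the Threshold

As in Refs. 14–15, we construct a function by prescribing its values and gradients. We use the Hölder case of the extension theorem of Azagra, Le Gruyer and Mudarra (Ref. 16).

**Lemma 3.1** (Ref. 16). Let $S\subset\mathbb R^n$, $\phi:S\to\mathbb R$, $G:S\to\mathbb R^n$ and $0<\nu\le1$. Suppose that there is $\kappa>0$ such that, for all $X,Y\in S$,

$$\phi(X)-\phi(Y)-G(Y)^T(X-Y)\ge\kappa\|G(X)-G(Y)\|^{1+1/\nu}.$$

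Then there is a convex function $f$ on $\mathbb R^n$, with $\nu$-Hölder gradient, such that $f=\phi$ and $\nabla f=G$ on $S$.

**Theorem 3.1.** Let $M\ge3$, $c\in(0,1)$, $0<\underline\lambda\le\bar\lambda$ and $\beta_1=\beta_2=\beta\in(0,1)$. There exist a compact box $R\subset\mathbb R^{2M-1}$, a convex function $f$ on $\mathbb R^{2M-1}$ with $\nu_M$-Hölder gradient, and a point $x_0\in R$, such that:

(i) with $\lambda_k=\underline\lambda$ for all $k$, the accumulation points of $\{x_k\}$ form a segment of length 1;

(ii) the spectral rule, started with $\lambda_0=\underline\lambda$, generates the same sequence.

Since $R$ is compact, this example satisfies (H) for every $\nu\in(0,\nu_M]$.

**Proof.** By rescaling $f$, we may assume that $\underline\lambda=1$. Put

$$\nu=\nu_M,\qquad q=M-1,\qquad p=1+1/\nu=1/(1-\theta)>4.$$

Then $1=a_1<\dots<a_M=2$. Fix $K\ge10$ with $c(K+5)<K-7$. Write

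$$x=(\xi,\eta,z,u)\in\mathbb R\times\mathbb R\times\mathbb R^q\times\mathbb R^{q-1},$$

with the conventions $z_{q+1}=u_q=0$, and let $e_i$ denote coordinate vectors. Define

$$R=\{x\in[-2,2]^{2M-1}\mid z\ge0\},\qquad \Sigma=\{(\xi,0,0,0)\mid-\tfrac12\le\xi\le\tfrac32\}.$$

The run consists of *phases*, which carry $\xi$ alternately up to 1 and down to 0. Each phase has a small parameter $\varepsilon$, and the next phase has a parameter $\varepsilon'\le\varepsilon^2$. Asymptotic symbols refer to $\varepsilon\to0$ and are uniform over the phase.

*Step 1. Scales.* Put $\mu_i=\varepsilon^{2a_i}$, so that $\mu_1=\varepsilon^2$ and $\mu_M=\varepsilon^4$. For $2\le i\le q$, let $\tau_i$ be the largest power of $\beta$ not exceeding $\mu_{i+1}/[4(K+2)\varepsilon^2]$. Set

$$\sigma_1=\tfrac12\sqrt{\mu_2},\quad\omega_1=K\mu_1/\sigma_1;\qquad\sigma_i=\varepsilon\tau_i,\quad\omega_i=2\mu_i/\sigma_i\quad(2\le i\le q).$$

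By (2) and $p>4$,

$$\mu_{i+1}=o(\mu_i),\quad\tau_i\to0,\quad\sigma_i\asymp\mu_i^\theta=o(\varepsilon),\quad\omega_i^{\,p}\asymp\mu_i,\quad\varepsilon=o(\omega_i). \tag{18}$$

*Step 2. The points of a phase.* Let the phase start at abscissa $\xi_0$ and have direction $\varsigma=\pm1$. The first phase has $\xi_0=0$ and $\varsigma=1$, and the directions alternate. Put $t=\varsigma(\xi-\xi_0)$, and define the affine functions

$$\begin{aligned}
\ell_0^\pm&=\sigma_1(\pm\eta-z_1-\varepsilon/2),\\
\ell_1&=\omega_1z_1-\varepsilon z_2-\varepsilon^2(t+4),\\
\ell_i&=\ell_{i-1}+\omega_iz_i-\varepsilon z_{i+1}-\mu_i\qquad(2\le i\le q),\\
\ell_q^\pm&=\ell_q+(2\varepsilon-\sigma_1)(\pm\eta-\varepsilon+\sigma_1).
\end{aligned}$$

Each point $X$ below is assigned an affine function $\ell_X$, called its *label*. We write

$$\phi(X)=\ell_X(X),\qquad d(X)=\Pi(X-\nabla\ell_X)-X,\qquad\pi(X)=-\nabla\ell_X^Td(X).$$

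A *cycle* of sign $\pm$ consists of $M$ points $X_0,\dots,X_q$. It starts at $X_0=(\xi,\pm\varepsilon,0,0)$ and proceeds according to the table, where $z$ is the $z$-component of the current point.

| Point | Label | Direction $d(X)$ | Step size |
|---|---|---|---|
| $X_0$ | $\ell_0^\pm$ | $(0,\mp\sigma_1,\sigma_1e_1,0)$ | $1$ |
| $X_{i-1}$, $2\le i\le q$ | $\ell_{i-1}$ | $(\varsigma\varepsilon^2,0,\varepsilon e_i-z,0)$ | $\tau_i$ |
| $X_q$ (the *peak*) | $\ell_q^\pm$ | $(\varsigma\varepsilon^2,\mp(2\varepsilon-\sigma_1),-z,0)$ | $1$ |

At $X_i$, $i\ge1$, we have $\eta=\pm(\varepsilon-\sigma_1)$, $z_j=(1+o(1))\sigma_j$ for $j\le i$, and $z_j=0$ for $j>i$. For $j\le i$, the slope of the label in $z_j$ is at least $\omega_j-\varepsilon>z_j$. This justifies the listed directions. The step from the peak leads to the first point of a cycle of the opposite sign.

Each cycle increases $t$ by $\varepsilon^2(1+\sum_i\tau_i)$. Hence successive peak values decrease by

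$$\Delta=\mu_M\Big(1+\sum_i\tau_i\Big).$$

The phase begins with a cycle of sign $-$. It ends at the first peak $E$ of sign $+$ that has $\xi\ge1$ (if $\varsigma=1$) or $\xi\le0$ (if $\varsigma=-1$). The next phase starts at the abscissa of $E$. Thus $-\frac12\le\xi\le\frac32$ and $0\le t\le2$ throughout. At $E$, we replace the label $\ell_q^+$ by

$$\ell_E=\ell_q+\tfrac12\mu_M+\varepsilon^2(t-t(E))+(\varepsilon-\sigma_1+\varepsilon')(\eta-\varepsilon+\sigma_1)-\sqrt K\varepsilon'u_1.$$

For each cycle, put $\Phi=\ell_q(X_q)+\Delta$. This is the value at the preceding peak of the phase, when there is one. Let $\Phi_1=(K-4+o(1))\varepsilon^2$ be its value for the first cycle. Before that cycle, we insert the *waiting points*

$$W_i=(\xi_0,-\varepsilon,0,\sqrt K\varepsilon\,e_i),\qquad1\le i\le q-1,$$

with labels

$$m_i=\Phi_1-K\varepsilon^2+\sqrt K\varepsilon(u_i-u_{i+1}).$$

Unit steps along $d(X)$ lead through $W_1,\dots,W_{q-1}$ to the first $X_0$. A unit step also leads from $E$ to the point $W_1$ of the next phase.

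Direct substitution gives, for $2\le i\le q$,

$$\pi(X_0)=\tfrac12\mu_2,\qquad\tau_i\pi(X_{i-1})=\tau_i(K+1+o(1))\varepsilon^2\le\tfrac14\mu_{i+1},\qquad\pi(X_q)\le(K+5)\varepsilon^2, \tag{19}$$

$$\phi(X_1)=(K-4-t)\varepsilon^2,\qquad\phi(X_i)-\phi(X_{i-1})=(1+o(1))\mu_i. \tag{20}$$

These formulas also hold when $X_q=E$. Consequently,

$$\Phi-\phi(X_i)=(1+o(1))\mu_{i+1},\qquad1\le i\le q, \tag{21}$$

except that $\Phi-\phi(E)=(\frac12+o(1))\mu_M$.

*Step 3. Interpolation.* Give every point of $\Sigma$ the label $0$. We show that there is a fixed $\kappa>0$ such that

$$\ell_X(X)-\ell(X)\ge\kappa\|\nabla\ell_X-\nabla\ell\|^p \tag{22}$$

for every labeled point $X$ and every label $\ell$. We call the left side the *margin*.

Consider first a single phase. All its labels have gradients of size $O(\omega_1)$, and $\omega_1^p\asymp\varepsilon^2$. So a margin of order $\varepsilon^2$ always suffices. Call $\ell_1,\dots,\ell_{q-1},\ell_q^\pm,\ell_E$ the *upper* labels.

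(a) The upper labels are at most $-\varepsilon^2$ at the points $X_0$ and $W_i$. The label $m_i$ is at most $-\varepsilon^2$ at every point of the phase other than $W_i$. The labels $\ell_0^\pm$ are $o(\varepsilon^2)$ at every point of the phase. On the other hand, $\phi(X_0)=\sigma_1\varepsilon/2>0$, and $\phi\ge\varepsilon^2$ at all other points. This proves (22) unless both labels are among $\ell_0^\pm$ or both are upper.

(b) At $X_0$, the margin between $\ell_0^+$ and $\ell_0^-$ is $2\sigma_1\varepsilon\ge\sigma_1^p$. Their gradients differ by $2\sigma_1$.

(c) Let $i\ge1$. Since $\varepsilon\sigma_{j+1}=o(\mu_j)$ for $j<q$, we have

$$(\ell_j-\ell_{j-1})(X_i)=\begin{cases}(1+o(1))\mu_j,&2\le j\le i,\\-\mu_j,&i<j\le q.\end{cases}$$

Hence, for $1\le j\le q$, $j\ne i$, and $m=\min\{i,j\}+1$,

$$(\ell_i-\ell_j)(X_i)=(1+o(1))\mu_m,\qquad\|\nabla\ell_i-\nabla\ell_j\|=O(\omega_m).$$

The three labels $\ell_q^+,\ell_q^-,\ell_E$ have gradients within $O(\varepsilon)$ of $\nabla\ell_q$. At $X_i$, each of them is at most $\ell_q+\mu_M/2$, and at every peak $\phi\ge\ell_q$. By (18), this proves (22) for two upper labels, unless both are among these three.

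(d) At a peak, its own label exceeds the other two of these three labels by at least $\mu_M/2\ge\varepsilon^p/2$. For the comparison with $\ell_E$, use that every peak before $E$ satisfies $t\le t(E)-\varepsilon^2$. The gradients differ by $O(\varepsilon)$, so (22) holds here too.

(e) On $\Sigma$, we have $t\ge-2$. There $\ell_0^\pm=-\sigma_1\varepsilon/2$, and all other labels of the phase are at most $-\varepsilon^2$. Together with the lower bounds for $\phi$ in (a), this proves (22) in both directions between the phase and $\Sigma$.

The constant $\kappa$ in (a)–(e) is the same for all sufficiently small $\varepsilon$ and all $\varepsilon'\le\varepsilon^2$.

It remains to compare different phases. As the parameter of a phase tends to zero, its points approach $\Sigma$. Its labels and their gradients also tend to zero, uniformly on $R$. For a fixed earlier phase, the margins in (e) are at least $\sigma_1\varepsilon/2$. If $\varepsilon'$ is small enough, (e) therefore remains true, with $\kappa/2$, when $\Sigma$ and its label are replaced by any later phase. Choosing the parameters successively in this way proves (22).

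Lemma 3.1 now provides a convex $f$, with $\nu_M$-Hölder gradient, whose tangent plane at each labeled point is its label. In particular, $\Sigma\subset R^*$.

*Step 4. The run.* Let $x_0$ be the point $E$ of the first phase, and let $\lambda_k=1$. We check that the line search returns the prescribed step at each kind of point.

At a peak, including $E$, we have $F_k\ge(K-6)\varepsilon^2$, and the unit step leads to a value $o(\varepsilon^2)$. It is accepted by (19) and the choice of $K$.

At a waiting point, the last $M$ iterates include the point $E$ of the preceding phase. Its value is much larger than $\Phi_1+\pi(W_i)=O(\varepsilon^2)$, so the unit step is accepted.

At $X_0$, the preceding iterate has value $\Phi$. The unit step is accepted by (19) and (21).

At $X_{i-1}$, $2\le i\le q$, the last $M$ iterates are $X_0,\dots,X_{i-1}$ and $M-i$ earlier points, where $1\le M-i\le q-1$. These earlier points are either waiting points or the final points of the preceding cycle. In both cases, $F_k=\Phi$. The step $\tau_i$ satisfies (1), by (19) and (21). If $\alpha\ge\tau_i/\beta$, then convexity, (20) and (21) give

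$$f\big(X_{i-1}+\alpha d(X_{i-1})\big)\ge\phi(X_i)+(1/\beta-1)[\phi(X_i)-\phi(X_{i-1})]>\Phi.$$

So every larger power of $\beta$ is rejected, and $\alpha_k=\tau_i$.

The algorithm therefore runs through all the subsequent phases. The coordinates $\eta,z,u$ tend to zero, while $\xi$ travels back and forth between 0 and 1 with steps tending to zero. The set of accumulation points is $\{(\xi,0,0,0)\mid0\le\xi\le1\}$. This proves (i).

To prove (ii), we note that $g_{k+1}^Ts_k\ge0$ at every step. If $f_{k+1}\ge f_k$, this follows from convexity. The other steps start at a peak or at $W_{q-1}$, and there it is read off from the labels. Hence

$$s_k^T(g_{k+1}-g_k)\ge\alpha_k\pi_k\ge\|s_k\|^2,$$

and the spectral rule returns $\lambda_{k+1}=1=\underline\lambda$. □

**Remark 3.1.** The example also applies to backtracking by safeguarded quadratic interpolation, in which a fixed ratio $\beta$ is used whenever the interpolated step is below a fixed fraction of the rejected one. At a rejected $\alpha$, the increase of $f$ is at least $(\alpha/\tau_i)\mu_i/2$, whereas $\alpha\pi_k\le(\alpha/\tau_i)\mu_{i+1}/4$. The interpolated step is thus $o(\alpha)$, and the safeguard is always invoked.

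**Remark 3.2.** For $M\ge3$, we have $\nu_{M-1}<\nu_M$. By Theorem 2.1, the iterates therefore converge on the problem of Theorem 3.1, from every starting point, as soon as the memory is reduced by one.
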